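# ANCHORED ERROR RECYCLING: THE OPTIMAL RATE FOR COMPRESSED SGD WITH INTERMITTENT EXACT COMMUNICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Intermittent Error Recycling (IER) combines unbiased gradient compression with one uncompressed round in every $K$. It matches the leading term of uncompressed SGD, but pays a $T^{-2/3}$ term that grows with $K$ and with the heterogeneity of the data. We introduce Anchored Error Recycling (AER), which uses the same oracle and communication schedule and removes both quantities from that term. We then prove a matching lower bound for randomized algorithms. For all sufficiently small target errors, the two bounds determine the round complexity up to universal constants, jointly in the noise, heterogeneity, compression level, correction period and number of workers. The characterization extends to noise of infinite variance. We also determine the best way to spend a budget of uncompressed messages: independent random slots are optimal among all server-chosen schedules, and can be polynomially faster than synchronized corrections.

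## 1 INTRODUCTION

In data-parallel training, workers often compress their messages to save bandwidth. An unbiased compressor with parameter $\omega$ preserves the mean of a message and adds variance up to $\omega$ times its squared norm. Applied directly to stochastic gradients, it slows the leading term of SGD by a factor $\sqrt{1+\omega}$.

IER (Anonymous, 2027) avoids this loss by sending the accumulated compression error exactly, once every $K$ rounds. For $M$ workers, noise level $\sigma$, heterogeneity $\xi$, smoothness $L$ and initial gap $\Delta$, its main theorem bounds the mean squared gradient norm after $T$ rounds by

$$
\mathcal O\left(\frac{L\Delta}{T}\Big(1+\sqrt{\tfrac{\omega (K-1)}{M}}\Big)+\Big(\frac{(\sigma+\xi)\sqrt{\omega (K-1)}\,L\Delta}{\sqrt M\,T}\Big)^{2/3}+\frac{\sigma\sqrt{L\Delta}}{\sqrt{MT}}\right).\tag{1}
$$

**The Cost of Delayed Correction.** Exact rounds are affordable only when $K$ is large, and then the middle term of (1) dominates for a long time. This leads to the following question:

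*What is the best rate achievable with unbiased compression and one exact round in every $K$?*

We answer it with matching upper and lower bounds (Theorems 4.1 and 4.3). In particular, the factor $(\sigma+\xi)\sqrt{K-1}$ in (1) can be replaced by $\sigma$, with no assumption on heterogeneity (Corollary 4.2). We also give tight answers for heavy-tailed noise (Theorem 4.4) and for freely scheduled exact messages (Theorem 5.1).

### 1.1 Related Work

**Compression of differences.** DIANA (Mishchenko et al., 2019) compresses gradients relative to a learned shift. MARINA (Gorbunov et al., 2021) compresses gradient differences and occasionally synchronizes exactly. DASHA (Tyurin & Richtárik, 2023) replaces synchronization by feedback. The stochastic versions of the last two assume mean-squared smoothness of the sample gradients, which we do not. Iosub & Levy (2026) use periodic exact anchors for convex problems with smooth samples.

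**Methods that need only bounded variance.** NEOLITHIC (Huang et al., 2022; He et al., 2023a) and EF21-SGDM (Fatkhullin et al., 2023) have leading terms free of the compression parameter. Shadowheart SGD (Tyurin et al., 2024) combines minibatches with repeated compression when all workers share one objective. The closest result for heterogeneous workers is M4 (Begunov & Tyurin, 2026), which applies MARINA to local momenta. Its noise term is larger than the homogeneous one. We close this gap for uplink compression.

**Lower bounds.** Huang et al. (2022) allow compressors that are correlated across workers. He et al. (2023b) treat independent compressors on convex problems. Tyurin (2025) obtains the homogeneous terms of our bound, up to logarithms, for methods that communicate by random sparsification. Patel et al. (2022) study heterogeneity under partial participation. Our hard instance follows the chains of Carmon et al. (2020), with the Bernoulli noise and smoothed progress indicator of Arjevani et al. (2023). Its gated blocks, with each hidden direction spread over the components, and its counting of short stages are as in the finite-sum lower bound of Peng et al. (2026).

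**Positioning of our contribution.** Our contribution is the joint characterization in $(\sigma,\xi,\omega,K,M)$, without logarithmic gaps or span restrictions. The algorithm uses the tools above, with one change that yields the optimal rate: local momentum serves only as a control variate for compression, and the server does not step along it.

## 2 BACKGROUND

### 2.1 Problem Setup

We minimize $f=\frac1M\sum_{i=1}^M f_i$ over $\mathbb R^d$, where $f_i(x)=\mathbb E_{z\sim\mathcal D_i}f_i(x,z)$. The initial point satisfies $f(x_1)-\inf f\le\Delta$.

**Assumption 2.1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.2 (Noise).** For all $i$ and $x$, $\mathbb E\nabla f_i(x,z)=\nabla f_i(x)$ and $\mathbb E\|\nabla f_i(x,z)-\nabla f_i(x)\|^2\le\sigma^2$.

**Assumption 2.3 (Heterogeneity).** For all $x$, $\frac1M\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\xi^2$. We allow $\xi=\infty$.

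### 2.2 Unbiased Compression with Exact Rounds

**Definition 2.4 (Unbiased compressor).** A random map $\mathcal C$ is an unbiased compressor with parameter $\omega>0$ if $\mathbb E\,\mathcal C(y)=y$ and $\mathbb E\|\mathcal C(y)-y\|^2\le\omega\|y\|^2$ for every $y$. Distinct calls use independent randomness.

**Definition 2.5 (Protocol).** In round $t$, the server broadcasts any message. Each worker then queries one stochastic gradient with a fresh sample and submits one vector. The server receives this vector exactly if $K$ divides $t$, and through $\mathcal C$ otherwise. The sender sees what was received. After $T$ rounds the server outputs $\hat x$.

Each party's choices may depend arbitrarily on its history, on the problem parameters and on random seeds. An algorithm is *centralized* if the server chooses all query points. It *reaches accuracy $\epsilon$* if $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$ for every admissible problem and compressor, in every dimension.

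We allow $K=\infty$ when $\xi<\infty$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and $C$ denotes a sufficiently large one.

## 3 BASELINE METHODS AND THE REMAINING GAP

### 3.1 Known Guarantees

Define

$$
N=\frac{L\Delta}{\epsilon},\qquad S=\frac{\sigma^2}{M\epsilon},\qquad H=1+\frac{\xi^2}{\epsilon}.
$$

Uncompressed SGD takes $\mathcal O(N(1+S))$ rounds. Apart from initialization, the methods below take $\mathcal O(N(1+S+\text{overhead}))$ rounds.

| Method | Overhead |
|---|---|
| Compressed SGD | $\omega(S+H/M)$ |
| Minibatch SGD on exact rounds only | $K$ |
| IER, $K\ge2$ | $\sqrt{\omega K(S+H/M)}$ |
| NEOLITHIC | $1+\omega$, up to logarithms |
| M4, free downlink, $K\approx1+\omega$ on average | $(\omega^2S)^{1/3}+\omega/\sqrt M$ |
| Shadowheart SGD, $\xi=0$ | $\sqrt{\omega S}+\omega/M$ |

### 3.2 The Remaining Gap

We will show that the optimal overhead is

$$
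\Phi=\min\left\{K,\ \sqrt{\omega S}+\sqrt{\frac{\omega\Lambda}{M}}\right\},\qquad\text{where}\quad\Lambda=\min\left\{K,\ \omega,\ \frac{\omega H}{M}\right\}.\tag{2}
$$

For example, let $S=1$ and $\omega=K=M=H$. The overhead is of order $\omega$ for IER and NEOLITHIC and $\omega^{2/3}$ for M4, whereas $\Phi$ is of order $\omega^{1/2}$.

## 4 ANCHORED ERROR RECYCLING

### 4.1 Why the Gap Persists

IER compresses vectors of size about $\sigma+\xi$ and lets $K$ of the resulting errors accumulate. The increments of a slowly moving momentum are much smaller, and so are cheaper to compress. However, a slow momentum lags behind the gradient. A method that steps along it pays for the lag as a bias, which averaging over workers does not reduce.

### 4.2 Key Idea: Recycle the Error of an Anchor

Each worker keeps a momentum $m_i$, called its *anchor*, and the server keeps a noisy copy $h_i$. Given a fresh minibatch gradient $v_i$, the server adds a compressed version of $v_i-m_i$ to $h_i$. The anchor cancels, leaving $v_i$ plus centered compression errors. The lag now affects only the variance of those errors, and that variance is divided by $M$.

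The error $m_i-h_i$ must still be cleared. The three entries of $\Lambda$ are the time scales of three ways to do so: exact recycling, as in IER and MARINA; compressed feedback, as in DASHA; and geometric forgetting, as in STORM (Cutkosky & Orabona, 2019). AER uses the fastest.

### 4.3 Algorithm Description

If $\Phi=K$, we run minibatch SGD on the exact rounds. Otherwise set

$$
b=\Big\lceil S+\sqrt{\omega S}+24\sqrt{\omega\Lambda/M}\Big\rceil,\quad\lambda=\lceil4\Lambda/b\rceil,\quad\beta=\lambda^{-1/2},\quad R=\lceil N\rceil+\lambda.\tag{3}
$$

Let $Q(y)$ be the average of $b$ fresh compressions of $y$. Sending it takes $b$ rounds, and it is unbiased with parameter $\omega/b$.

> **Algorithm 1: AER**
>
> **Start.** Worker $i$ averages $b$ stochastic gradients at $x_1$ to obtain $m_{0,i}$, and transmits an unbiased copy $h_{0,i}$ (Lemma A.1). Throughout, $E_{s,i}=m_{s,i}-h_{s,i}$.
>
> **For** steps $s=1,\dots,R$:
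>
> 1. Worker $i$ averages $b$ fresh stochastic gradients at $x_s$ to obtain $v_{s,i}$. It sets $r_{s,i}=v_{s,i}-m_{s-1,i}$ and $m_{s,i}=m_{s-1,i}+\beta r_{s,i}$.
> 2. It sends $Q(r_{s,i})$. The server sets $g_s=\frac1M\sum_i\big(h_{s-1,i}+Q(r_{s,i})\big)$ and $x_{s+1}=x_s-g_s/(2L)$.
> 3. With a second transmission, both sides update the copy by one fixed rule:
>    - **(R)** If $\Lambda=K$: $\ h_{s,i}=h_{s-1,i}+Q(\beta r_{s,i})+a_sE_{s-1,i}$. Here $a_s=1$ if step $s$ contains an exact round, and $a_s=0$ otherwise.
>    - **(F)** Else, if $\Lambda=\omega$: $\ h_{s,i}=h_{s-1,i}+Q(\beta r_{s,i}+E_{s-1,i}/\lambda)$.
>    - **(D)** Else: $\ h_{s,i}=(1-1/\lambda)h_{s-1,i}+Q(\beta r_{s,i}+m_{s-1,i}/\lambda)$.
>
> **Output** a uniformly random point among $x_1,\dots,x_R$.

Each step takes $3b+1$ rounds. Under rule (R), the first exact round of the step, if there is one, carries $E_{s-1,i}$. The three phases use $3b$ other rounds. If one of these is exact, the worker applies $\mathcal C$ itself. Thus AER is centralized and obeys Definition 2.5.

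### 4.4 Convergence Guarantees

Let $W=1/\log(1+1/\omega)$, so that $\omega\le W\le1+\omega$. The start-up cost is

$$
T_0=\min\{K,\ W\log(1+H/M)\}.
$$

**Theorem 4.1 (Upper bound).** *Under Assumptions 2.1–2.3 with $N\ge1$, the method of Section 4.3, tuned for $\epsilon/184$, reaches accuracy $\epsilon$ in*

$$
T\lesssim N(1+S+\Phi)+T_0
$$

*rounds.*

Up to a constant, this is never worse than (1). For $K=1$ both are the rate of SGD. For $K\ge2$, both $\Phi$ and $T_0\le\min\{K,1+\omega H/M\}$ are $\mathcal O(1+\sqrt{\omega K(S+H/M)})$.

Taking $\xi=\infty$ and solving for $\epsilon$ gives the next statement. When its right side exceeds $L\Delta$, it suffices to output $x_1$.

**Corollary 4.2.** *Under Assumptions 2.1 and 2.2 alone, for every $T\ge CK$ the method can be tuned so that*

$$
\mathbb E\|\nabla f(\hat x)\|^2\lesssim\frac{L\Delta}{T}\Big(1+\sqrt{\tfrac{\omega\min\{\omega,K\}}{M}}\Big)+\Big(\frac{\sigma\sqrt\omega\,L\Delta}{\sqrt M\,T}\Big)^{2/3}+\frac{\sigma\sqrt{L\Delta}}{\sqrt{MT}}.
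$$

**Theorem 4.3 (Lower bound).** *Let $N\ge C$. Consider either (i) centralized algorithms, with any $M$ and $\xi$, or (ii) all algorithms, with $M\ge2$ and $\xi^2\ge C\epsilon$. Reaching accuracy $\epsilon$ requires*

$$
T\gtrsim N(1+S+\Phi)+\min\{T_0,\ W\log N\}.
$$

The two theorems give the optimal complexity

$$
\boxed{\ \Theta\big(N(1+S+\Phi)+T_0\big)\ }
$$

whenever $H\le MN^2$ or $K\le W\log N$. For any fixed parameters, one of these holds for all small $\epsilon$. Outside this range the bounds differ only in the logarithm of the additive term.

Case (ii) includes local steps. Some heterogeneity is needed there, because with $\xi=\sigma=0$ one worker can solve the problem alone. The proofs are in Appendices A and B.

### 4.5 Extension to Heavy-Tailed Noise

**Theorem 4.4.** *Let $\alpha\in(1,2]$. Weaken the variance bound in Assumption 2.2 to $\mathbb E\|\nabla f_i(x,z)-\nabla f_i(x)\|^\alpha\le\sigma^\alpha$, and redefine*

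$$
S=\frac1M\Big(\frac{\sigma}{\sqrt\epsilon}\Big)^{\alpha/(\alpha-1)}.
$$

*Then Theorems 4.1 and 4.3 hold with constants depending only on $\alpha$, once minibatch averages are replaced by the estimator of Appendix A.3.*

The exponent is the familiar single-machine one (Zhang et al., 2020). The theorem shows that the tails affect the cost of compression only through $S$.

## 5 COMMUNICATION COMPLEXITY

AER follows the schedule of IER. If compressed and exact messages cost $c(\mathcal C)$ and $c_{\max}$, each worker pays at most $(c(\mathcal C)+c_{\max}/K)T$ in total. Savings in rounds are therefore savings in communication.

The characterization also shows when exact rounds help. If $K\ge\omega$, then $\Lambda$ does not depend on $K$, and $\sqrt{\omega S}+\sqrt{\omega\Lambda/M}\le S+2K$. Hence $1+S+\Phi$ has the same order as for $K=\infty$: *exact rounds can reduce only the start-up cost.* This is the regime of IER's budget rule when Rand-$k$ is matched to the number of coordinates sent by Rand-$2k$.

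When $K<\omega$, the schedule matters. In the *budgeted protocol*, the server chooses before each round, using its entire history, which workers transmit exactly. The expected total number of exact messages must be at most $MT/K$.

**Theorem 5.1 (Optimal scheduling).** *Let $2\le K<\infty$, $\xi<\infty$ and $N\ge C\sqrt M\log(e+H)$. Put $\omega_*=\min\{\omega,K-1\}$. In either case of Theorem 4.3, the optimal number of rounds in the budgeted protocol is*

$$
\Theta\Big(N\Big[1+S+\sqrt{\omega_*S}+\frac{\omega_*}{M}\sqrt{\min\{M,H\}}\Big]\Big).
$$

*It is attained by giving each worker an exact slot independently with probability $1/K$ in each round. The same holds in the setting of Theorem 4.4.*

For example, take $\sigma=0$, $H=M$, $K=\sqrt M$ and $\omega=M^{3/2}$. Synchronized exact rounds require $\Theta(N\sqrt M)$ rounds, while random slots need $\Theta(N)$. The proof is in Appendix C.

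## 6 CONCLUSION

We determined the round complexity of nonconvex stochastic optimization with unbiased compression and intermittent exact communication, for both periodic and optimal schedules. The upper bounds hold for every unbiased compressor. The lower bounds use a worst-case compressor in high dimension, so they are not bounds on bits, and particular compressors may do better. We assume known problem parameters and a free downlink, and we report no experiments.

## A PROOFS OF THE UPPER BOUNDS

We show that the parameters (3) give accuracy $184\epsilon$. Rescaling $\epsilon$ then changes $N,S,H,\Lambda,T_0$ by constant factors. Since $W\ge\omega$ and $\log(1+u)\ge\min\{1,u\}\log2$, we have

$$\Lambda\lesssim T_0.\tag{4}$$

For a random tuple $y=(y_1,\dots,y_M)$, write $\bar y$ for its average and $\|y\|_*^2=\frac1M\sum_i\mathbb E\|y_i\|^2$. With sums over $s=1,\dots,R$, put

$$
\mathcal F=\sum_s\mathbb E\|\nabla f(x_s)\|^2,\qquad\mathcal G=\sum_s\mathbb E\|g_s\|^2,\qquad\mathcal V=\sum_s\mathbb E\|g_s-\nabla f(x_s)\|^2.
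$$

Smoothness gives

$$4L\big(f(x_{s+1})-f(x_s)\big)\le-\|\nabla f(x_s)\|^2-\tfrac12\|g_s\|^2+\|g_s-\nabla f(x_s)\|^2.$$

Summing,

$$\mathcal F+\tfrac12\mathcal G\le4L\Delta+\mathcal V.\tag{5}$$

### A.1 Error Bounds

Assume $\Phi<K$. Then $\Lambda\ge\omega/M$. This is clear if $\Lambda\ne K$, and follows from $K>\sqrt{\omega K/M}$ otherwise. Put $\kappa=\omega/(Mb)$ and $M'=\min\{M,1/\kappa\}$. By (3),

$$
\kappa\le\kappa\lambda\le\frac{\omega}{Mb}+\frac{4\omega\Lambda}{Mb^2}\le\frac1{24}+\frac4{24^2}\le\frac1{20},\qquad M'\ge1,\qquad bM'\ge MS.\tag{6}
$$

We use only the following property of the local estimates $m_{0,i}$ and $v_{s,i}$. Given the past, they are independent across workers, and an estimate $v$ of $\nabla f_i(x)$ satisfies

$$
\|\mathbb Ev-\nabla f_i(x)\|^2\le\epsilon,\qquad\mathbb E\|v-\nabla f_i(x)\|^2\le\nu^2:=M'\epsilon.\tag{7}
$$

Minibatch averages satisfy (7), because $\sigma^2/b=MS\epsilon/b\le M'\epsilon$. Note that $\kappa\nu^2\le\epsilon$ and

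$$\mathbb E\|\bar v_s-\nabla f(x_s)\|^2\le\epsilon+\nu^2/M\le2\epsilon.\tag{8}$$

**Lemma A.1 (Start-up).** *Within $b+T_0+1$ rounds, the workers can transmit conditionally independent unbiased copies $h_{0,i}$ of $m_{0,i}$ with $\lambda\|E_0\|_*^2/M\le7R\epsilon$.*

*Proof.* Let $t_0=\max\{b,\lceil W\log(1+H/M)\rceil\}$. If $K\le t_0$, use the next exact round, so that $E_0=0$.

Otherwise use multi-step compression (Huang et al., 2022; He et al., 2023a). Put $p=1/(1+\omega)$ and $q=1-p$. Starting from $y_0=m_{0,i}$, send $\mathcal C(y_t)$ and set $y_{t+1}=y_t-p\,\mathcal C(y_t)$. Since $q^2+p^2\omega=q$, conditionally on $y_0$ we have

$$\mathbb Ey_t=q^ty_0,\qquad\mathbb E\|y_t\|^2\le q^t\|y_0\|^2.$$

The server knows $h_{0,i}=(y_0-y_{t_0})/(1-q^{t_0})$. This is unbiased, with variance at most $\omega_0\|y_0\|^2$, where

$$\omega_0=\frac{q^{t_0}}{1-q^{t_0}}=\frac1{(1+1/\omega)^{t_0}-1}\le\min\Big\{\frac\omega b,\frac MH\Big\}.$$

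As $\lambda\le1+4\omega H/(Mb)$, we get $\lambda\omega_0/M\le5\kappa$. Also $\omega_0\xi^2/M\le\epsilon$. Finally, $\|\nabla f(x_1)\|^2\le2L\Delta$ gives $\|m_0\|_*^2\le2(\xi^2+2L\Delta+\nu^2)$. Therefore

$$\lambda\|E_0\|_*^2/M\le2\lambda\epsilon+10\kappa(2L\Delta+\nu^2)\le(2\lambda+N+10)\epsilon\le7R\epsilon,$$

where the last step uses $R\ge N+\lambda$ and $R\ge2$. ∎

**Lemma A.2 (Anchor lag).** *Let $d_{s,i}=\nabla f_i(x_s)-m_{s-1,i}$ and $\mathcal U=6R\nu^2+\lambda\mathcal G$. Then $\sum_s\|d_s\|_*^2\le\mathcal U/2$ and $\sum_s\|r_s\|_*^2\le\mathcal U$.*

*Proof.* Put $e_{s,i}=v_{s,i}-\nabla f_i(x_s)$ and $\delta_{s,i}=\nabla f_i(x_{s+1})-\nabla f_i(x_s)$, so that $\|\delta_{s,i}\|\le\|g_s\|/2$. We have $d_{s+1}=(1-\beta)d_s+\beta(\delta_s/\beta-e_s)$. By convexity,

$$\|d_{s+1}\|_*^2\le(1-\beta)\|d_s\|_*^2+2\beta\nu^2+\frac1{2\beta}\mathbb E\|g_s\|^2.$$

Unrolling from $\|d_1\|_*^2\le\nu^2$ gives

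$$\|d_s\|_*^2\le2\nu^2+\frac1{2\beta}\sum_{k<s}(1-\beta)^{s-1-k}\,\mathbb E\|g_k\|^2.$$

Since $\beta^{-2}=\lambda$, summing yields $\sum_s\|d_s\|_*^2\le2R\nu^2+\lambda\mathcal G/2$. The second claim follows from $\|r_s\|_*^2=\|d_s+e_s\|_*^2\le2\|d_s\|_*^2+2\nu^2$. ∎

**Lemma A.3 (Copy error).** $\ \sum_s\mathbb E\|\bar E_{s-1}\|^2\le15R\epsilon+4\kappa\,\mathcal U+4\kappa\mathcal F.$

*Proof.* Under (F) and (D), set $a_s=1/\lambda$. All three rules then read

$$E_s=(1-a_s)E_{s-1}+\zeta_s,\qquad\zeta_{s,i}=y_{s,i}-Q(y_{s,i}),\qquad y_s=\beta r_s+c_s/\lambda,$$

where $c_s$ is $0$, $E_{s-1}$ or $m_{s-1}$ under (R), (F) or (D), respectively. Put $\zeta_0=E_0$.

The $\zeta_{s,i}$ are centered and independent across $i$, given everything that precedes them. They are therefore pairwise orthogonal in $L^2$. The weight of $\zeta_k$ in $E_s$ is the deterministic number $\prod_{l=k+1}^s(1-a_l)$. Hence $\mathbb E\|\bar E_s\|^2=\|E_s\|_*^2/M$.

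For fixed $k$, the squared weights sum over $s\ge k$ to at most $\lambda$. Under (F) and (D) this is a geometric series. Under (R) it holds because any $\lambda$ consecutive steps contain an exact round. Thus $\mathcal E=\sum_s\|E_{s-1}\|_*^2/M$ satisfies

$$
\mathcal E\le\frac{\lambda\|E_0\|_*^2}M+\lambda\kappa\sum_s\|y_s\|_*^2\le7R\epsilon+2\kappa\,\mathcal U+\frac{2\kappa}\lambda\sum_s\|c_s\|_*^2.
$$

Consider the last term.

- Under (R), it vanishes.
- Under (F), $\lambda\ge4M\kappa$, so it is at most $\mathcal E/2$.
- Under (D), $\lambda\ge\max\{1,4\kappa H\}$. Also $m_{s-1,i}=\nabla f_i(x_s)-d_{s,i}$ gives $\sum_s\|m_{s-1}\|_*^2\le\mathcal U+2\mathcal F+2R\xi^2$. So the term is at most $2\kappa\,\mathcal U+4\kappa\mathcal F+R\epsilon$.

Each case gives the claim. ∎

### A.2 Proof of Theorem 4.1

Suppose $\Phi<K$. The anchor cancels in the estimator:

$$g_s-\nabla f(x_s)=\big(\bar v_s-\nabla f(x_s)\big)-\bar E_{s-1}+\frac1M\sum_i\big(Q(r_{s,i})-r_{s,i}\big).$$

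The last term is orthogonal to the others and has second moment at most $\kappa\|r_s\|_*^2$. By (6), (8) and Lemmas A.2 and A.3,

$$\mathcal V\le34R\epsilon+9\kappa\,\mathcal U+8\kappa\mathcal F\le88R\epsilon+\tfrac12\mathcal G+\tfrac12\mathcal F.$$

Substituting into (5) and using $L\Delta\le R\epsilon$ gives $\mathcal F/R\le184\epsilon$. The number of rounds is $\mathcal O(bR+T_0)=\mathcal O(bN+\Lambda+T_0)$, which is the claimed bound by (4).

If $\Phi=K$, take $b=\lceil1+S\rceil$, $M'=M$ and $R=\lceil N\rceil$. Again $bM'\ge MS$, so (7) and (8) hold. Send each $v_{s,i}$ at the next exact round and use $g_s=\bar v_s$ with stepsize $1/(2L)$. Then (5) gives $\mathcal F/R\le6\epsilon$ after $\mathcal O(N(S+K))$ rounds. ∎

### A.3 The Upper Bound in Theorem 4.4

It suffices to achieve (7) with $\mathcal O_\alpha(b)$ samples, given $M'\ge1$ and $bM'\ge MS$.

For independent centered real variables and $\alpha\in[1,2]$, von Bahr & Esseen (1965) prove $\mathbb E|\sum_kX_k|^\alpha\le2\sum_k\mathbb E|X_k|^\alpha$. Projecting onto a standard Gaussian vector and integrating extends this to Euclidean norms.

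Let $g=\nabla f_i(x)$ and $c=M'\sqrt\epsilon$. Take six independent averages $Y_1,\dots,Y_6$, each of $Ab$ samples. Since $\sigma^\alpha=\epsilon^{\alpha/2}(MS)^{\alpha-1}$,

$$\mathbb E\|Y_k-g\|^\alpha\le2\sigma^\alpha(Ab)^{1-\alpha}\le\varsigma^\alpha:=\delta\sqrt\epsilon\,c^{\alpha-1},\qquad\delta=2A^{1-\alpha}.$$

For $\delta\le1$ we have $\varsigma\le c$.

Following Hsu & Sabato (2016), consider balls that are centered at one of $Y_1,\dots,Y_5$ and contain at least three of these points. Let $y$ be the center of a smallest one. If three of the points lie within $t$ of $g$, this ball has radius at most $2t$ and contains one of the three, so $\|y-g\|\le3t$. Hence $\Pr(\|y-g\|>3t)\le10(\varsigma/t)^3$ for $t\ge\varsigma$, and $\mathbb E\|y-g\|^2\lesssim\varsigma^2$.

Put $X=Y_6-y$ and return $v=y+X\min\{1,c/\|X\|\}$. Then $\mathbb E\|X\|^\alpha\lesssim\varsigma^\alpha$, and

$$
\|\mathbb Ev-g\|\le\mathbb E\|v-Y_6\|\le c^{1-\alpha}\mathbb E\|X\|^\alpha\lesssim\delta\sqrt\epsilon,
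$$

$$
\mathbb E\|v-g\|^2\lesssim\varsigma^2+c^{2-\alpha}\mathbb E\|X\|^\alpha\lesssim c^{2-\alpha}\varsigma^\alpha=\delta M'\epsilon.
$$

A sufficiently large integer $A=A(\alpha)$ gives (7). ∎

## B PROOFS OF THE LOWER BOUNDS

We treat all $\alpha\in(1,2]$ together, with constants that may depend on $\alpha$. Theorem 4.3 is the case $\alpha=2$.

Take $x_1=0$ and $p=1/(1+\omega)$. The compressor returns $y/p$ with probability $p$ and $0$ otherwise, so it has parameter $\omega$. A worker is *heard* in a round if its message is exact or its compression coin succeeds.

For an integer $n\le M$, split the workers into groups $G_1,\dots,G_n$ with $M/(2n)\le|G_k|\le2M/n$.

### B.1 The Hard Instance

Let $x=(x^1,\dots,x^J)$, where each block $x^j$ consists of $n$ sub-blocks of dimension $D$. Draw $u_{j,k}$ independently and uniformly from the $D$ coordinate vectors of sub-block $k$ of block $j$. Define

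$$
w_j=\frac1{\sqrt n}\sum_ku_{j,k},\qquad w_{j,i}=\frac M{\sqrt n\,|G_k|}u_{j,k}\quad(i\in G_k).
$$

Then $\|w_j\|=1$, $\|w_{j,i}\|\le2\sqrt n$ and $\frac1M\sum_iw_{j,i}=w_j$. Put

$$\rho_j=\frac{x^j}{\sqrt{1+\|x^j\|^2}},\qquad\theta_j=\langle w_j,\rho_j\rangle\in(-1,1),\qquad\theta_0=1.$$

Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\phi(\theta)=\psi(20\theta-15)$ and $\Psi(\theta)=\psi(20\theta-16)$. Thus $\phi$ rises on $[3/4,4/5]$ and $\Psi$ rises on $[4/5,17/20]$. For $z\sim\mathrm{Bernoulli}(\pi)$, set

$$
F(x)=\frac\mu2\|x\|^2-\sum_{j=1}^J\Psi(\theta_{j-1})(1+\theta_j),\qquad\Gamma_j=\Psi(\theta_{j-1})\,\psi\Big(1-\sum_{l\ge j}\phi(\theta_l)^2\Big),
$$

$$
F_i(x,z)=F(x)+\sum_{j=1}^J\Gamma_j\Big\langle w_j-\frac z\pi w_{j,i},\ \rho_j\Big\rangle,\qquad F_i=\mathbb E_zF_i(\cdot,z).
$$

Then $\frac1M\sum_iF_i=F$ and $F(0)-\inf F\le2J$. If $n=1$, every $F_i$ equals $F$.

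**Lemma B.1.** *There are universal constants $\mu,c_0\in(0,1)$ and $C_0\ge1$ such that:*

1. *$F_i$ is $C_0\sqrt n$-smooth, $\|\nabla F_i-\nabla F\|\le C_0\sqrt n$, and $\|\nabla F_i(x,z)-\nabla F_i(x)\|\le C_0\sqrt n\,|z/\pi-1|$.*
2. *If $\theta_J<3/4$, then $\|\nabla F(x)\|\ge c_0$.*
3. *On the open set where $\theta_l<3/4$ for all $l\ge j$, $F_i(\cdot,z)$ equals a smooth function $F_i^j(\cdot,z)$ that involves the hidden vectors only through $(u_{l,k})_{l<j,\,k\le n}$ and $z\,w_{j,i}$.*

*Proof.* (1) The map $x^j\mapsto\rho_j$ has first derivative bounded by $1$ and second derivative bounded by $6$. So for a function $P$ of $\rho=(\rho_1,\dots,\rho_J)$,

$$\|\nabla_xP\|\le\|\nabla_\rho P\|,\qquad\|\nabla_x^2P\|\le\|\nabla_\rho^2P\|+6\max_j\|\nabla_{\rho_j}P\|.$$

The map $\rho\mapsto(\theta_1,\dots,\theta_J)$ is linear with norm $1$. As a function of $\theta$, the sum in $F$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. Hence $F$ is $\mathcal O(1)$-smooth.

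Let $\Sigma_j=\sum_{l\ge j}\phi(\theta_l)^2$. Its Hessian in $\theta$ is diagonal and bounded, and $\|\nabla_\theta\Sigma_j\|^2\le4\|\phi'\|_\infty^2\Sigma_j$. Since $\psi(1-\Sigma_j)$ vanishes to all orders when $\Sigma_j\ge1$, each $\Gamma_j$ has universally bounded gradient and Hessian.

At a given point, let $j_*=1+\max\{l\ge0:\theta_l>4/5\}$. For $j>j_*$, the factor $\Psi(\theta_{j-1})$ vanishes to all orders. For $j<j_*$, we have $\Sigma_j\ge1$. So at most one $\Gamma_j$ has a nonzero value or derivative at that point.

It follows that, for any fixed vectors $e_j$, the function $\sum_j\Gamma_j\langle e_j,\rho_j\rangle$ has gradient and Hessian of norm $\mathcal O(\max_j\|e_j\|)$. Apply this with $e_j=w_j-w_{j,i}$ and with $e_j=w_{j,i}$.

(2) Put $A_0=1+2\|\Psi'\|_\infty$, $r_0=\sqrt{32A_0}$, $\mu=1/(8r_0^2)$ and $c_0=\mu/2$. Let $j\ge1$ be the first index with $\theta_j\le17/20$, and let $r=\sqrt{1+\|x^j\|^2}$. Since $\Psi(\theta_{j-1})=1$,

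$$\nabla_{x^j}F=\mu r\rho_j-\frac Ar(w_j-\theta_j\rho_j).$$

Here $A=1+\Psi'(\theta_j)(1+\theta_{j+1})$ for $j<J$ and $A=1$ for $j=J$, so $A\in[1,A_0]$.

If $r\ge r_0$, then

$$\langle\rho_j,\nabla_{x^j}F\rangle=\mu\Big(r-\frac1r\Big)-\frac{A\theta_j}{r^3}\ge\frac1{16r_0}-\frac1{32r_0}\ge c_0.$$

If $r<r_0$, use $-\langle w_j,\nabla_{x^j}F\rangle=A(1-\theta_j^2)/r-\mu r\theta_j$. For $|\theta_j|\le17/20$ this is at least $\frac1{4r_0}-\frac1{8r_0}\ge c_0$. For $\theta_j<-17/20$ it is at least $\mu/2$. The claim follows because $\|\rho_j\|$ and $\|w_j\|$ are at most $1$.

(3) On this set, the terms with index above $j$ vanish in both sums, and every $\phi(\theta_l)$ with $l\ge j$ can be deleted. Also $\Gamma_j=\Psi(\theta_{j-1})$. The two terms with index $j$ therefore add up to $-\Psi(\theta_{j-1})\big(1+\frac z\pi\langle w_{j,i},\rho_j\rangle\big)$. The resulting formula defines $F_i^j$ on the whole space. ∎

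### B.2 Progress Along the Chain

**Lemma B.2.** *Let $n$ be even, or let $n=1$ and the algorithm be centralized. Take $D=2500(MT+1)J$. Suppose that one of the following holds, where $\tau>0$:*

- *(a) $T<J$, or $T\le Jn/(32M\pi)$;*
- *(b) the schedule is periodic, $Mp\tau\min\{1,\pi\tau\}\le n/8$, and $T\le J\min\{\tau,K\}/8$;*
- *(c) the protocol is budgeted, $M(p+1/K)\tau\min\{1,\pi\tau\}\le n/8$, and $T\le J\tau/8$.*

*Then $\mathbb E\|\nabla F(\hat x)\|^2\ge c_0^2/4$ for some choice of the $u_{j,k}$.*

*Proof.* **A surrogate run.** Using the same random variables, run the algorithm in stages, answering queries in stage $j$ with $F_i^j$.

A worker $i\in G_k$ *holds* $u_{j,k}$ from the first round of stage $j$ in which its sample is $z=1$. That vector becomes *public* when a worker holding it is heard. Stage $j$ ends after the first round in which at least $n/2$ of its vectors are public. All its vectors are then declared public. The surrogate run stops when stage $J$ ends or after round $T$. Let $X$ be the number of completed stages.

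Let $\mathcal B$ be the event that every query made in a stage $j$ satisfies $\theta_l<3/4$ for all $l\ge j$. If $X<J$, we require the same of the output, with $j=X+1$. By Lemma B.1(3) and induction on rounds, on $\mathcal B$ the real run agrees with the surrogate run until the latter stops.

**The event $\mathcal B$ is likely.** Fix the samples, the compression coins and the algorithm's seeds. The following hold at the start of every round of the surrogate run:

- The server's state is determined by the public vectors.
- A worker's state is determined by the public vectors and the vector it holds, if any.
- The indices that become public in this round are determined by the vectors already public.

These follow by induction. By Lemma B.1(3), an answer involves only public vectors and the vector held. An unheard worker delivers $0$, and a heard worker makes its held vector public. Who is heard, and who holds a vector, is determined by the fixed coins, the server's state and the start time of the stage.

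Consequently, given the public history, the other vectors remain independent and uniform. A query or output in stage $j$ depends on no vector of a later block, and on at most $n/2$ vectors of block $j$. For even $n$, these are at most $n/2-1$ public ones and one held one. In the centralized case with $n=1$ there are none.

Condition on those vectors. For $l\ge j$, Cauchy–Schwarz gives

$$\theta_l\le\frac1{\sqrt2}+\Big(\sum_{k\text{ remaining}}\langle u_{l,k},\rho_l\rangle^2\Big)^{1/2}.$$

The sum has expectation at most $\|\rho_l\|^2/D\le1/D$. Since $3/4-1/\sqrt2>1/25$, Markov's inequality gives $\Pr(\theta_l\ge3/4)\le625/D$. A union bound over $MT+1$ points and $J$ blocks yields $\Pr(\mathcal B)\ge3/4$.

**Stages are rarely short.** Condition on all hidden vectors and on the history at the start of a stage. Call the next $\lfloor\tau\rfloor$ rounds the *window*. Let $Z_i$ be the event that worker $i$ draws $z=1$ in the window, so $\Pr(Z_i)\le\min\{1,\pi\tau\}$. Completing the stage within the window requires at least $n/2$ of these events. Hence

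$$\Pr(\text{the stage ends within }\tau\text{ rounds})\le2M\pi\tau/n.\tag{9}$$

Now fix $m\ge0$, and order the exact messages of the stage by round and then by worker. Let $Y_i$ be the event that worker $i$ is first heard in this stage during the window, through a compression coin or through one of the first $\lfloor m\rfloor$ exact messages. Then $\sum_i\Pr(Y_i)\le Mp\tau+m$.

Until worker $i$ is first heard, its samples in this stage affect neither the other parties nor the end of the stage. Whether it is heard in a round is decided without reference to its message. So $Y_i$ is independent of $Z_i$.

A stage that ends within the window and has at most $m$ exact messages needs $Y_i\cap Z_i$ for at least $n/2$ workers. Its probability is therefore at most

$$\frac2n(Mp\tau+m)\min\{1,\pi\tau\}.\tag{10}$$

**Counting stages.** We claim that $\Pr(\mathcal B\cap\{X=J\})\le1/2$. This is immediate if $T<J$. Otherwise it suffices to show $\mathbb E[X\mathbf 1_{\mathcal B}]\le J/2$. At most $T/\tau$ stages last longer than $\tau$ rounds.

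- In case (a), take $\tau=n/(8M\pi)$. By (9), $\mathbb EX\le J/4+T/\tau\le J/2$.
- In case (b), at most $T/K$ stages contain an exact round. By (10) with $m=0$, $\mathbb EX\le J/4+T/\tau+T/K\le J/2$.
- In case (c), take $m=M\tau/K$. On $\mathcal B$, the exact messages of the surrogate run also occur in the real run. Stages with more than $m$ of them therefore contribute at most $(MT/K)/m=T/\tau$ to $\mathbb E[X\mathbf 1_{\mathcal B}]$. By (10), $\mathbb E[X\mathbf 1_{\mathcal B}]\le J/4+2T/\tau\le J/2$.

Thus $\mathcal B\cap\{X<J\}$ has probability at least $1/4$. On this event the real output has $\theta_J<3/4$. Lemma B.1(2) and averaging over the hidden vectors finish the proof. ∎

### B.3 Proof of Theorem 4.3 and the Lower Bound in Theorem 4.4

Put $\gamma=3\sqrt\epsilon/c_0$, $\ell=C_0\sqrt n$ and $C_1=18C_0^2/c_0^2$. When $N\ge C_1\sqrt n$, use

$$
f_i(x,z)=\frac{\gamma^2\ell}L\,F_i\Big(\frac{Lx}{\gamma\ell},z\Big),\qquad J=\Big\lfloor\frac N{C_1\sqrt n}\Big\rfloor\gtrsim\frac N{\sqrt n}.
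$$

By Lemma B.1, each $f_i$ is $L$-smooth, and the initial gap is at most $\Delta$. Assumption 2.3 holds if $n=1$ or $C_1n\le H-1$. The noise has norm at most $\sqrt{C_1n\epsilon}\,|z/\pi-1|$.

Under any condition of Lemma B.2, the error on some such instance is at least $\gamma^2c_0^2/4>\epsilon$. So an algorithm that reaches accuracy $\epsilon$ in $T$ rounds violates all of those conditions.

**Step 1: noise.** Take $n=1$ in case (i) and $n=2$ in case (ii). Let $\pi=\min\{1,C_2/(MS)\}$, with $\pi=1$ if $S=0$.

If $\pi=1$ there is no noise. Otherwise $\mathbb E|z/\pi-1|^\alpha\le2\pi^{1-\alpha}$, so the $\alpha$-th moment of the noise is at most $2C_2^{1-\alpha}(2C_1)^{\alpha/2}\sigma^\alpha$. This is at most $\sigma^\alpha$ for a large constant $C_2$.

Condition (a) gives $T\gtrsim N(1+S)$. Both $\tau=1/(8Mp)$ and $\tau=(8Mp\pi)^{-1/2}$ satisfy the first inequality in (b). Since $1/p\ge\omega$,

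$$T\gtrsim N\Big(1+S+\min\Big\{K,\ \frac\omega M+\sqrt{\omega S}\Big\}\Big).\tag{11}$$

**Step 2: heterogeneity and period.** Let $n_*=M\Lambda/\omega\le\min\{M,H\}$. Then

$$\sqrt{\omega\Lambda/M}=\Lambda/\sqrt{n_*}=\sqrt{n_*}\,\omega/M.$$

If $n_*\le4C_1$, then (11) already gives $T\gtrsim N(1+S+\Phi)$.

Otherwise take $\pi=1$ and $n=2\lfloor n_*/(4C_1)\rfloor$. Then $2\le n\le M$, $n\gtrsim n_*$ and $C_1n\le H/2\le H-1$. If $N\ge C_1\sqrt n$, apply (b) with $\tau=n/(8Mp)\gtrsim\Lambda$. Since $K\ge\Lambda$,

$$T\gtrsim J\Lambda\gtrsim N\sqrt{\omega\Lambda/M}.\tag{12}$$

If $N<C_1\sqrt n$, the right side of (12) is $\mathcal O(\Lambda)$. The same lower bound on $T$ then follows from Step 3.

**Step 3: start-up.** We show that

$$T\gtrsim\min\{T_0,W\log N\}\gtrsim\Lambda.\tag{13}$$

The second inequality follows from (4) and $W\ge\omega$. For the first we may assume $T<K$, so that no round is exact.

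For any $1\le n\le M$ and $g>0$, draw independent uniform signs $\chi_1,\dots,\chi_n$. On $\mathbb R^n$, use the noiseless objectives

$$f_i(x)=\frac L2\|x\|^2-\frac{gM}{\sqrt n\,|G_k|}\chi_k\,x^{(k)}\qquad(i\in G_k),$$

where $x^{(k)}$ is the $k$-th coordinate. The initial gap is $g^2/(2L)$. The squared heterogeneity is at most $4ng^2$, and is zero if $n=1$.

With probability at least $(1-p)^{2MT/n}=e^{-2MT/(nW)}$, no worker of $G_k$ is ever heard. On that event $\hat x$ is independent of $\chi_k$. The $k$-th gradient coordinate, $L\hat x^{(k)}-g\chi_k/\sqrt n$, then has second moment at least $g^2/n$. Summing over $k$ gives $\epsilon\ge g^2e^{-2MT/(nW)}$, that is,

$$T\ge\frac{nW}{2M}\log\frac{g^2}\epsilon.$$

If $H\le17M$, take $g^2=2\epsilon$ and $n=\max\{1,\lfloor(H-1)/17\rfloor\}\ge H/35$. This gives $T\gtrsim WH/M\ge T_0$.

If $H>17M$, take $n=M$ and $g^2=\epsilon\min\{N,(H-1)/(4M)\}$. This gives $T\gtrsim W\min\{\log N,\log(1+H/M)\}$.

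Both instances satisfy the gap and heterogeneity constraints, which proves (13). Together, (11)–(13) give the theorem. ∎

## C PROOF OF THEOREM 5.1

**Upper bound.** If $\omega\le K-1$, use $\mathcal C$ in every round. Otherwise, to transmit $y$, a worker sends $Ky$ when it has an exact slot and $0$ when it does not. With independent slots of probability $1/K$, this is an unbiased compressor with parameter $K-1$, and it respects the budget.

Apply Theorem 4.1 or 4.4 with compression parameter $\omega_*$ and infinite period. Then

$$\Lambda=\omega_*\min\{1,H/M\},\qquad\sqrt{\omega_*\Lambda/M}=\frac{\omega_*}M\sqrt{\min\{M,H\}}\ge\frac\Lambda{\sqrt M}.$$

Moreover $T_0\le(1+\Lambda)\log(e+H)$. The assumption on $N$ therefore absorbs $T_0$ into the main term.

**Lower bound.** Repeat Steps 1 and 2 of Appendix B.3 with $\omega_*$ in place of $\omega$ and with $\Lambda$ as above. Use condition (c) of Lemma B.2 in place of (b). This replaces $p$ by $p+1/K\le2/\omega_*$ and removes the minimum with $K$. Since $N\ge C_1\sqrt M$, Step 3 is not needed. Bounds (11) and (12) then give the claim. ∎
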